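# Vertex embeddings are sufficient for out-of-sample inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** An out-of-sample extension replaces a graph by an embedding of its vertices and uses that embedding to place vertices that arrive later. We ask whether some other summary of the graph, or some other update rule, could do better. For latent position graphs at bounded signal-to-noise ratio, at all densities from bounded degree to dense, the answer is no unless a constant fraction of the bits of the graph is retained. We first show that, to leading order, no smaller summary carries more information about the latent positions than their marginal posteriors. We then show that a plug-in likelihood extension is optimal among procedures that never revise what they have stored. The same extension, followed by one feedback step, is optimal among all one-pass procedures. Competing procedures are restricted only in memory, and the optimality holds simultaneously for all bounded vertexwise losses. For the two-block model we obtain the optimal classification error explicitly.

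## 1 Introduction

Suppose that a graph on $n_0$ vertices has been summarized and then discarded. Further vertices arrive one at a time, each with its edges to the earlier ones, until there are $n$ in all. We wish to estimate the latent positions of all the vertices. The usual summary is an embedding, and the usual way to incorporate a new vertex is an out-of-sample (OOS) extension.

Levin, Roosta-Khorasani, Mahoney and Priebe (2018) studied least-squares and maximum-likelihood extensions of the adjacency spectral embedding. In dense random dot product graphs, both attain the error rate of a full re-embedding. Those authors also observed that re-embedding can classify much better when new vertices are numerous. They left open how to use the edges among the new vertices, and they left a fuller account of the trade-off to future work.

Behind this is a basic question: *what is the best accuracy available to someone who does not keep the graph?* To answer it, one must rule out summaries that look nothing like embeddings, such as sketches, hashes, and adaptively chosen subgraphs.

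We answer the question in the regime where the edges of a vertex carry a bounded amount of information about it, so that errors are of constant order. At edge density $p$, the graph occupies on the order of
$$h=np\log(1/p)$$
bits per vertex. We show that one explicit OOS extension is asymptotically sufficient for every procedure that keeps $o(h)$ bits per vertex. Given its output, whatever else such a procedure remembers is of negligible use. The condition $o(h)$ cannot be relaxed to $O(h)$.

## 2 Background and Notation

Error bounds and limit theorems for particular OOS extensions appear in Tang, Park and Priebe (2013) and Levin et al. (2018, 2021). Fiori et al. (2023) compare repeated least-squares extension empirically with methods that revise old vertices. Yun, Lelarge and Proutière (2014) give memory-limited clustering algorithms for block models with diverging signal strength.

The two closest works prove optimality or impossibility within restricted classes of procedures. Manoel, Krzakala, Tramel and Zdeborová (2017) study mini-batch inference for generalized linear and low-rank models. They characterize the best procedure *among those that pass only marginal distributions* from one batch to the next. Our results show that, for graphs, keeping only marginals loses nothing. Wu et al. (2021) study sparse block models with arriving vertices. They prove impossibility results for local algorithms, and for local algorithms with Lipschitz summary statistics. Their algorithms may inspect neighborhoods in the stored graph. Ours may compute arbitrary global functions, but are charged for all storage.

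Lower bounds for unrestricted algorithms with limited memory are known for related problems. Examples are Kapralov and Krachun (2019) for Max-Cut, and Garg et al. (2026) and Pensia et al. (2026) for detecting planted structure. These bound the resources needed for a task. They do not identify the optimal risk or a sufficient statistic.

The update rules below are not new in themselves. The feedback rule is assumed density filtering (Opper, 1998), and in sparse block models it is close to the radius-one streaming belief propagation of Wu et al. The contribution is their optimality. The proofs use three standard devices:

- independent posterior samples, or replicas;
- the pinning argument of Montanari (2008) and Raghavendra and Tan (2012);
- the comparison of a weak channel with an erasure channel (Polyanskiy and Wu, 2017).

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $X_T=(X_i)_{i\in T}$. Entropy $H$ and mutual information $I$ use natural logarithms. The conditional law of $\xi$ given $V$ is $\mathcal L(\xi\mid V)$. The total variation norm $\|\cdot\|$ is normalized so that Pinsker's inequality reads $\|\alpha-\beta\|^2\le 2\,\mathrm{KL}(\alpha\|\beta)$. If the probability measure $\alpha$ is a function of $V$, we set
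$$\mathsf D(\xi\mid V\,\|\,\alpha)=\mathbb E\,\mathrm{KL}\big(\mathcal L(\xi\mid V)\,\|\,\alpha\big).$$
A list of measures in the last argument stands for their product. The Bernoulli likelihood is $\ell(y\mid s)=s^y(1-s)^{1-y}$.

Constants $c,C>0$ depend only on the number $L$ below, and $C_K$ depends only on $L$ and $K$. They may change between occurrences.

### 2.2 Roadmap

Section 3 defines the model and the two extensions. Section 4 states the main results, Section 5 works out two examples, and Section 6 concludes. The proofs are in the appendix.

## 3 Out-of-sample Embedding for Latent Position Graphs

**Definition 1 (Latent position graph).** Let $X_1,\dots,X_n$ be i.i.d. from a distribution $F$ on a standard Borel space $\mathcal X$, and let $P$ be a symmetric measurable kernel. Given $X$, the edges $A_{ij}=A_{ji}$, $i<j$, are independent $\mathrm{Bernoulli}(P(X_i,X_j))$. We assume that, for some $p\in[1/n,1/2]$ and $L\ge2$, the kernel takes values in the interval
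$$\mathcal S=\big\{s:\ p/L\le s\le 1-1/L,\ \ |s-p|\le L\sqrt{p/n}\big\}.$$

Both $F$ and $P$ are known and may depend on $n$. This is the scaling of the Kesten–Stigum threshold. It includes bounded-degree graphs, and dense graphs with contrasts of order $n^{-1/2}$.

Fix a partition of $\mathcal X$ into $K$ cells of positive probability. Fix also a symmetric $\mathcal S$-valued kernel $\bar P$ that is constant on products of cells, and put
$$\eta=\frac np\,\mathbb E\big(P(X_1,X_2)-\bar P(X_1,X_2)\big)^2 .$$
For a stochastic block model we take $\bar P=P$, so $\eta=0$. If $P=p+\sqrt{p/n}\,w$ with $w$ fixed and bounded, refining the partition makes $\eta$ arbitrarily small with $K$ independent of $n$. The same holds for random dot product graphs of fixed dimension $d$, since the rescaled kernel is bounded and has rank at most $d+1$.

An *embedding* $\pi$ assigns a probability measure $\pi_i$ to each vertex. A labelled vertex, whose position is known, receives a point mass. Every other vertex receives a measure whose density with respect to $F$ is constant on cells. Thus $\pi_i$ is stored as its vector of $K$ cell masses. We extend $\bar P$ bilinearly to measures.

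The *initial state* $M_0$ is any function of the positions and edges of the first $n_0\ge0$ vertices. It determines an in-sample embedding $\pi^0$, and we write
$$\epsilon_0=n^{-1}\,\mathsf D\big(X_{[n_0]}\mid M_0\,\|\,\pi^0\big).$$
Vertices $j=n_0+1,\dots,n$ then arrive with their edge vectors $(A_{ji})_{i<j}$.

**Definition 2.** A *one-pass procedure with $b$ bits per vertex* has a memory of $nb$ bits. At each arrival it replaces the memory by an arbitrary function of the memory and the new edge vector. A *frozen procedure* instead appends $b$ bits at each arrival and never changes earlier bits. Both kinds may consult the time, $M_0$, and an independent random seed at no cost. The *output* $M$ consists of the final memory, $M_0$, and the seed.

Throughout, we put
$$\rho=(b+1)/h .$$
Since $c\log n\le h\le n$, we have $\rho\to0$ whenever $b=o(h)$. For $\rho\le1$, the *rounding* $[\alpha]$ of a measure $\alpha$ gives each cell $a$ a mass proportional to $\lceil\alpha(a)/\rho\rceil$. Its cell-mass vector takes at most $(3/\rho)^K$ values, and
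$$[\alpha]\ge\alpha/(1+K\rho),\qquad \|[\alpha]-\alpha\|\le2K\rho.\tag{1}$$

### 3.1 Plug-in Likelihood OOS

Starting from $\pi^0$, embed each arriving vertex $j$ as
$$\pi_j(dw)\ \propto\ F(dw)\prod_{i<j}\ell\big(A_{ji}\mid\bar P(w,\pi_i)\big),\tag{2}$$
and leave the earlier vertices unchanged.

In a random dot product graph with finite support, $\bar P(w,\pi_i)=\hat X_i^Tw$, where $\hat X_i$ is the mean of $\pi_i$. The product in (2) is then the likelihood maximized by Levin et al. (2018), with posterior means in place of spectral estimates.

### 3.2 Plug-in Likelihood OOS with Feedback

Compute $\pi_j$ by (2), and let $\pi_{j\to i}$ be the same expression with the $i$-th factor left out. Then update all $i<j$ simultaneously:
$$\pi_i^{\rm new}(dw)\ \propto\ \pi_i(dw)\,\ell\big(A_{ji}\mid\bar P(w,\pi_{j\to i})\big).\tag{3}$$
Either extension costs $O(K^2n)$ arithmetic operations per arrival, and neither revisits an earlier edge vector.

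## 4 Main Results

The first result concerns the in-sample graph $A^0$, which may be examined in full before it is summarized. We allow a small number $k$ of labelled vertices. These resolve ambiguities such as the rotational nonidentifiability of dot product graphs.

**Theorem 1.** *Let $1\le k_0<n_0\le n$. For at least half of the integers $0\le k<k_0$, the following holds for every $b$ and every function $Z$ of $(A^0,X_{[k]})$ with at most $nb$ bits:*
$$I\big(X_{[n_0]};Z\mid X_{[k]}\big)\le\sum_{i=k+1}^{n_0}I\big(X_i;A^0,X_{[k]}\big)+Cn\Big(\frac{\rho n}{k_0}\Big)^{1/3}.\tag{4}$$
*Suppose also that $\rho\le1$. For $i>k$, let $\pi_i^0$ be the rounding of the posterior cell probabilities of $X_i$ given $(A^0,X_{[k]})$. Then the initial state $M_0=(Z,X_{[k]},\pi^0)$ satisfies*
$$\epsilon_0\le C\eta+C_K\Big(\frac{\rho n\log(3/\rho)}{k_0}\Big)^{1/3}.\tag{5}$$

*Proof.* Lemma 1 replaces $Z$ by posterior samples, which reveal little about any one row of $A^0$. Lemma 2 shows that, once a row is compressed this much, learning the other vertices' positions no longer helps to interpret it. Appendix A has the details. ∎

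If $b=o(h)$, a vanishing fraction $k_0/n\approx\sqrt\rho$ of labels makes the last terms of (4) and (5) negligible. The other results compare embeddings with arbitrary procedures in the following sense.

**Definition 3.** An embedding $\pi$ is *$\epsilon$-sufficient for $M$* if there is an embedding $\tilde\pi$ such that
$$\sum_{i=1}^n\mathbb E\|\pi_i-\tilde\pi_i\|^2\le\epsilon n\qquad\text{and}\qquad\mathsf D\big(X\mid M,\tilde\pi\,\|\,\tilde\pi\big)\le\epsilon n .$$

Thus the joint posterior of all the positions, given both $M$ and $\tilde\pi$, is close to the product of the $\tilde\pi_i$ in relative entropy per vertex. We pass to $\tilde\pi$ because the low-order digits of a real-valued embedding might encode the graph itself.

**Theorem 2.** *Let $\rho\le c$. The embedding of Section 3.1 is $\epsilon$-sufficient for the output of every frozen procedure with $b$ bits per vertex, where*
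$$\epsilon=C(\epsilon_0+\eta)+C_K\rho^{1/4}.$$

*Proof.* Lemma 3 bounds the relative entropy created by one update. Appendix B applies it at each arrival. ∎

**Theorem 3.** *Let $\rho\le c$. The embedding of Section 3.2 is $\epsilon$-sufficient for the output of every one-pass procedure with $b$ bits per vertex, where*
$$\epsilon=C(\epsilon_0+\eta)+C_K\rho^{1/14}.$$

*Proof.* We divide the arrivals into batches of about $\delta n$ vertices. Lemmas 5–7 show that, up to small additive errors, each batch multiplies the relative entropy by at most $1+C\delta$. Appendix C has the details. ∎

The constant multiplying $\eta$ does not depend on $K$, so we may let $n\to\infty$ and then refine the partition. By Theorem 1, the competing procedure may also choose its own summary of the in-sample graph.

For a loss $\Lambda$ with values in $[0,1]$, the *risk* of estimates $\hat z_i(M)$ is $n^{-1}\sum_i\mathbb E\Lambda(X_i,\hat z_i)$. Define
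$$R_n^*=\frac1n\sum_{i=1}^n\mathbb E\inf_z\int\Lambda(w,z)\,\pi_i(dw).$$

**Corollary 1.** *Fix $K$ and $L$, and let $\pi$ be the embedding of Section 3.2. Every one-pass procedure with $b=o(h)$ has risk at least*
$$R_n^*-C\sqrt{\epsilon_0+\eta}-o(1).$$
*A finite-precision version of that extension uses $O(\log(np)+\log\log n)=o(h)$ bits per vertex and has risk at most*
$$R_n^*+C\sqrt{\epsilon_0+\eta}+o(1).$$
*The same statements hold for frozen procedures and the embedding of Section 3.1.*

This corollary and the next two are proved in Appendix D.

## 5 Examples

Consider the symmetric two-block model, in which $F$ is uniform on $\{\pm1\}$ and
$$P(x,x')=p+xx'\sqrt{\lambda p(1-p)/n}.$$
This is a two-dimensional random dot product graph. Fix $\lambda>0$ and $\tau\in[0,1)$, and let $np\to\infty$. Suppose that the $n_0=\lfloor\tau n\rfloor$ in-sample vertices are labelled, so that $\epsilon_0=\eta=0$.

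Put $\psi(g)=\mathbb E\tanh\mathcal N(g,g)$. This function is Lipschitz, so the Volterra system
$$q(t)=\tau+\int_\tau^t\psi(g(s,t))\,ds,\qquad g(s,t)=\lambda q(s)+\lambda\int_s^t\psi(\lambda q(v))\,dv\tag{6}$$
has a unique continuous solution on $\tau\le s\le t\le1$.

**Corollary 2.** *The best limiting misclassification rate of one-pass procedures with $o(h)$ bits per vertex is*
$$\int_\tau^1\Phi\big(-\sqrt{g(s,1)}\big)\,ds,$$
*where $\Phi$ is the standard normal distribution function. For frozen procedures the same formula holds, with the second equation of (6) replaced by $g(s,t)=\lambda q(s)$.*

The first term of $g(s,t)$ is the signal that a vertex receives on arrival, and the second comes from later arrivals. Since $\psi$ is increasing, freezing is strictly suboptimal when $\tau>0$.

Without an informative in-sample embedding, discarding the graph can cost everything.

**Corollary 3.** *Consider a stochastic block model as in Definition 1, with $F$ and $L$ fixed, equal expected degrees in all blocks, and $n_0=0$. Every one-pass procedure with $b=o(h)$ has $I(X;M)=o(n)$.*

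With high probability the whole graph fits in $O(h)$ bits per vertex. In the two-block model with $\lambda>1$, it allows the blocks to be estimated better than chance (Massoulié, 2014; Mossel, Neeman and Sly, 2018; Deshpande, Abbe and Montanari, 2017). The order of the memory condition in Theorem 3 is therefore sharp.

## 6 Discussion and Conclusion

For latent position graphs at bounded signal strength, keeping a vanishing fraction of the graph's bits is no better than keeping an embedding. The best way to extend that embedding is an explicit likelihood update.

We have assumed that the model is known and that the kernel is bounded below by a multiple of $p$. The exponents of $\rho$ have not been optimized. The in-sample posteriors of Theorem 1 may be hard to compute, although the extensions themselves are cheap. The optimal risk when $b/h$ tends to a small positive constant remains open.

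# Appendix

The bounds in the theorems are uniform over deterministic procedures, so in proving them we condition on the seed. We repeatedly use the following chain rules, in which the reference measures are functions of $V$:
$$\mathsf D(\xi\mid V,V'\|\alpha)=\mathsf D(\xi\mid V\|\alpha)+I(\xi;V'\mid V),\tag{7}$$
$$\mathsf D(\xi_1,\dots,\xi_N\mid V\|\alpha_1,\dots,\alpha_N)=\sum_i\mathsf D(\xi_i\mid V,\xi_{<i}\|\alpha_i)\ge\sum_i\mathsf D(\xi_i\mid V\|\alpha_i).\tag{8}$$
For Bernoulli laws with means $s,s'\in\mathcal S$, and for any $\mathcal S$-valued function $f$,
$$\mathrm{KL}(s\|s')\le\chi^2(s\|s')\le\frac{C(s-s')^2}{p}\le\frac Cn,\qquad\Big|\int f\,d(\alpha-\beta)\Big|\le L\sqrt{\frac pn}\,\|\alpha-\beta\|.\tag{9}$$
Suppose that, given $(\xi,W)$, the $N$ coordinates of $y$ are independent Bernoulli variables with means in $\mathcal S$. Comparison with $\mathrm{Bernoulli}(p)^{\otimes N}$ then gives
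$$I(\xi;y\mid W)\le CN/n.\tag{10}$$

## A Proof of Theorem 1

### A.1 Replacing a summary by posterior samples

**Lemma 1.** *Let $Z$ be a discrete function of $(M,Y)$, and let $\xi=(x,u)$. Given $(M,Y)$, draw $\Xi=(\xi^1,\dots,\xi^r)$ i.i.d. from $\mathcal L(\xi\mid M,Y)$, using fresh randomness. Then*
$$I(x;Z\mid M,u)\le I(x;\Xi\mid M,u)+H(Z)/r .$$
*If $y$ is a subvector of $Y$, and $G$ consists of $M$ and the rest of $Y$, then $I(y;\Xi\mid G)\le r\,I(y;\xi\mid G)$.*

*Proof.* The variables $\xi,\xi^1,\dots,\xi^r$ are conditionally i.i.d., so
$$\sum_{l=0}^{r-1}I(\xi;Z\mid M,\xi^{\le l})=I(\Xi;Z\mid M)\le H(Z).$$
Choose $l$ whose term is at most $H(Z)/r$. Then
$$I(x;Z\mid M,u)\le I(x;\xi^{\le l}\mid M,u)+I(x;Z\mid M,u,\xi^{\le l})\le I(x;\Xi\mid M,u)+H(Z)/r.$$
For the second claim, sum over $l$ the bound
$$I(y;\xi^{l+1}\mid G,\xi^{\le l})\le I(y,\xi^{\le l};\xi^{l+1}\mid G)=I(y;\xi\mid G).\qquad∎$$

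### A.2 Compressing one row

**Lemma 2.** *Suppose that, given $(W,U)$, the variables $y_1,\dots,y_N$ are independent Bernoulli with means $s_j=s_j(W,U_j)\in\mathcal S$. Let $O$ be conditionally independent of $U$ given $(W,y)$. Then*
$$I(U;O\mid W)^2\le\frac{C\,I(y;O\mid W)}{h}\sum_{j=1}^NI(U_j;y\mid W).$$

*Proof.* Everything is conditional on $W$, which we suppress. Put
$$\bar s_j=\mathbb E[s_j\mid y_{<j}],\qquad\tilde s_j=\mathbb E[s_j\mid O,y_{<j}],\qquad g_j=\mathbb E[y_j\mid O,y_{<j}]-\bar s_j .$$
We have
$$I(U;y_j\mid y_{<j})=\mathbb E\log\frac{\ell(y_j\mid s_j)}{\ell(y_j\mid\bar s_j)},\qquad I(U;y_j\mid O,y_{<j})\ge\mathbb E\log\frac{\ell(y_j\mid s_j)}{\ell(y_j\mid\tilde s_j)}.$$
The inequality is the variational bound for relative entropy. It applies because, given $(O,y_{<j})$, the last ratio has mean one under the product of the marginals of $U$ and $y_j$.

Now $I(U;O)=I(U;y)-I(U;y\mid O)$. Subtracting and using $\log z\le z-1$ gives
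$$I(U;O)\le\sum_j\mathbb E\log\frac{\ell(y_j\mid\tilde s_j)}{\ell(y_j\mid\bar s_j)}\le\sum_j\mathbb E\frac{(\tilde s_j-\bar s_j)\,g_j}{\bar s_j(1-\bar s_j)}.\tag{11}$$
By (9) and Pinsker's inequality,
$$\mathbb E(\tilde s_j-\bar s_j)^2\le\frac{Cp}n\,I(U_j;O\mid y_{<j})\le\frac{Cp}n\,I(U_j;y).$$
Ordentlich and Weinberger (2005) show that
$$\mathrm{KL}(v\|s)\ge\frac{\log((1-s)/s)}{1-2s}\,(v-s)^2\qquad\text{for all }v\in[0,1],$$
where the coefficient is read as $2$ at $s=1/2$. The coefficient is always at least $2$. Every $s\in\mathcal S$ is at most $(L+1)p$, so on $\mathcal S$ the coefficient is at least $c\log(1/p)$. Hence
$$c\log(1/p)\sum_j\mathbb Eg_j^2\le\sum_jI(y_j;O\mid y_{<j})=I(y;O).$$
Apply the Cauchy–Schwarz inequality in (11), using $\bar s_j(1-\bar s_j)\ge cp$. ∎

### A.3 Theorem 1 proof details

Write $A^{-i}$ for $A^0$ with the edges at $i$ removed. Let $y$ be the vector of edges at vertex $n_0$, and put
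$$\iota_k=I\big(X_{k+1};y\mid X_{n_0},A^{-n_0},X_{[k]}\big).$$
By the chain rule and (10), $\sum_{k<k_0}\iota_k\le C$. At least half of these $k$ therefore have $\iota_k\le C/k_0$. Fix such a $k$. We may assume $\rho n\le k_0$, since the left side of (4) is at most $Cn$ by (10).

Apply Lemma 1 with $M=X_{[k]}$, $Y=A^0$, $x=(X_i)_{k<i\le n_0}$, and $u$ trivial. For $i>k$, let $y$ now denote the edges at $i$. Let $G=(M,A^{-i})$, and let $U$ list the other in-sample positions. Since $X_i$ is independent of $(U,G)$,
$$\begin{aligned}I(X_i;\Xi\mid X_{<i})&\le I(X_i;\Xi,G)+I(X_i;U\mid\Xi,G)\\&\le I(X_i;A^0,M)+I(U;\Xi\mid X_i,G).\end{aligned}$$

Take $W=(X_i,G)$ in Lemma 2. By exchangeability, $\sum_jI(U_j;y\mid W)\le n\iota_k$. By conditional independence, Lemma 1 and (10), $I(y;\Xi\mid W)\le I(y;\Xi\mid G)\le Cr$. Summing over $i$ gives
$$I(x;Z\mid M)\le\sum_{i>k}I(X_i;A^0,M)+Cn\sqrt{\frac{rn}{k_0h}}+\frac{\rho nh}r .$$
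The number $h\rho^{2/3}(k_0/n)^{1/3}$ is at least $h\rho\ge1$. Taking $r$ to be its ceiling proves (4).

For (5), apply (4) to the pair $(Z,\pi^0)$. This multiplies $\rho$ by at most $C_K\log(3/\rho)$. Subtract $\sum_{i>k}\mathbb E\log(d\pi^0_i/dF)(X_i)$ from both sides. The left side becomes $n\epsilon_0$, and the $i$-th summand on the right becomes $\mathsf D(X_i\mid A^0,M\|\pi_i^0)$. By (1) and (9), that summand is at most
$$K\rho+I\big(X_i;A^0,M\mid\text{cell of }X_i\big)\le K\rho+\sum_{j\ne i}\mathbb E\,\mathrm{KL}\big(P(X_i,X_j)\,\|\,\bar P(X_i,X_j)\big)\le K\rho+C\eta.\qquad∎$$

## B Proof of Theorem 2

### B.1 Updating one vertex

Let $\xi$ be the position of one vertex, let $U_1,\dots,U_N$ be the positions of $N$ other vertices, and let $y$ be the vector of edges joining the first vertex to the others. Let $G$ and $V$ be such that, given $(G,V,\xi,U)$, the $y_j$ remain independent $\mathrm{Bernoulli}(P(\xi,U_j))$.

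Consider measures $\alpha$, $\beta_j$ and $\hat\beta_j$ that are functions of $G$, of $(G,y_{<j})$ and of $(G,y)$, respectively. Define
$$\alpha'(dw)\propto\alpha(dw)\prod_j\ell\big(y_j\mid\bar P(w,\beta_j)\big).$$

**Lemma 3.** *Suppose that $O$ is conditionally independent of $(V,\xi,U)$ given $(G,y)$, and that $(G,O)$ determines $[\alpha']$. For every integer $k\ge1$,*
$$\begin{aligned}&\mathsf D(\xi\mid G,V,U,O\,\|\,[\alpha'])+I(U;O\mid G)\\&\quad\le\mathsf D(\xi\mid G,V,U\,\|\,\alpha)+K\rho+C\sqrt{\frac{n\,I(y;O\mid G)}{kh}}\\&\qquad+\frac Cn\Big(N\eta+k+\mathsf D(U\mid G,y,\xi\,\|\,\hat\beta)+\sum_j\mathbb E\|\beta_j-\hat\beta_j\|^2\Big).\end{aligned}$$

*Proof.* Define a reference law $Q$, given $G$, as follows. Draw $\xi\sim\alpha$. Draw $y_j\sim\mathrm{Bernoulli}(\bar P(\xi,\beta_j))$ in order. Then draw $O$ from its true conditional law given $(G,y)$.

Under $Q$, the posterior of $\xi$ given $(G,y)$ is $\alpha'$. Hence $Q_{\xi\mid G,O}\le(1+K\rho)[\alpha']$ by (1). Expand $\mathsf D(\xi,O\mid G,V,U\|Q_{\xi,O\mid G})$ by the chain rule in both orders. This gives
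$$\mathsf D(\xi\mid G,V,U\|\alpha)+\mathsf D(O\mid G,\xi,U\|Q_{O\mid G,\xi})\ge I(U;O\mid G)+\mathsf D(\xi\mid G,V,U,O\|[\alpha'])-K\rho .$$
It remains to bound the second term on the left.

Reveal the coordinates of $U$ in a uniformly random order. By (10), the successive conditional mutual informations with $y$, given $(G,\xi)$, sum to at most $C$. Averaging over the first $k$ steps, we find a set $T$ with $|T|\le k$ such that $W=(G,\xi,U_T)$ satisfies
$$\sum_jI(U_j;y\mid W)\le Cn/k.$$
If $k>N$, we simply take $T=[N]$. By (7) and data processing,
$$\mathsf D(O\mid G,\xi,U\|Q_{O\mid G,\xi})\le I(U;O\mid W)+\mathsf D(y\mid W\|Q_{y\mid G,\xi}).$$
Since $I(y;O\mid W)\le I(y;O\mid G)$, Lemma 2 bounds the first term by the square root in the statement. By the chain rule, (9) and Jensen's inequality, the second term is at most
$$\frac Cp\sum_j\mathbb E\big(\mathbb E[P(\xi,U_j)\mid W,y_{<j}]-\bar P(\xi,\beta_j)\big)^2\le\frac Cn\Big(N\eta+\sum_j\mathbb E\|\mathcal L(U_j\mid W,y)-\beta_j\|^2\Big).$$
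Finally, Pinsker's inequality and (8), with the coordinates in $T$ placed first, give
$$\sum_j\mathbb E\|\mathcal L(U_j\mid W,y)-\hat\beta_j\|^2\le4k+2\,\mathsf D(U\mid G,y,\xi\|\hat\beta).$$
The triangle inequality completes the proof. ∎

### B.2 Stability of the extensions

Write $|\cdot|$ for the Euclidean norm of a cell-mass vector. In the next lemma, the embeddings at time $t$ may be arbitrary functions of the positions and edges of the first $t$ vertices and of independent randomness.

**Lemma 4.**

*(a) Given $X$ and the past, the change of any $\pi_i$ in (3) has mean and second moment at most $C_K/n$ in norm. Its first absolute moment is at most $C_K\sqrt{p/n}$.*

*(b) Apply one step of either extension to two embeddings $\pi$ and $\pi^*$, using the same edges. Then $\mathcal E_t=\sum_{i\le t}\mathbb E|\pi_i-\pi_i^*|^2$ satisfies $\mathcal E_{t+1}\le(1+C_K/n)\mathcal E_t$.*

*(c) Run the feedback extension for $m$ steps, from $\pi$ at time $t$ to $\pi'$. For $t<j\le t+m$, define*
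$$\hat\pi_j(dw)\propto F(dw)\prod_{i\le t}\ell\big(A_{ji}\mid\bar P(w,\pi_i)\big).$$
*Then, for all $i\le t$,*
$$\mathbb E\|\pi_{j\to i}-\hat\pi_j\|^2\le\frac{C_Km}n,\qquad\mathbb E\max_a\Big|\log\frac{\pi_j'(a)}{\hat\pi_j(a)}\Big|^2\le\frac{C_Km}n .$$

*Proof.* Condition on $X$. Let $y$ be Bernoulli with mean in $\mathcal S$. For $s\in\mathcal S$,
$$|\mathbb E(y-s)|\le C\sqrt{p/n},\qquad\mathbb E(y-s)^2\le\mathbb E|y-s|\le Cp.\tag{12}$$
If $s,s'\in\mathcal S$ and $|s-s'|\le d\sqrt{p/n}$, then
$$\kappa=\log\frac{\ell(y\mid s)}{\ell(y\mid s')}=\int_{s'}^s\frac{y-v}{v(1-v)}\,dv$$
satisfies $|\mathbb E\kappa|\le Cd/n$ and $\mathbb E\kappa^2\le Cd^2/n$. Consider a sum of at most $n$ such terms with predictable parameters. Separating the martingale part from the drift gives
$$\mathbb E\Big(\sum_l\kappa_l\Big)^2\le\frac Cn\sum_l\mathbb Ed_l^2.\tag{13}$$
Also, changing every unnormalized log cell mass by at most $z$ changes the normalized log masses by at most $2z$, and the mass vector by at most $C_Kz$.

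(a) The change of $\pi_i(a)$ in (3) is $\sigma_a(A_{ji}-\bar s)$, where
$$\bar s=\bar P(\pi_i,\pi_{j\to i}),\qquad\sigma_a=\pi_i(a)\,\frac{\bar P(a,\pi_{j\to i})-\bar s}{\bar s(1-\bar s)}.$$
Neither quantity involves $A_{ji}$, and $|\sigma_a|\le C/\sqrt{np}$. Now apply (12).

(b) Let $j=t+1$. By (13), both $\mathbb E|\pi_j-\pi_j^*|^2$ and $\mathbb E|\pi_{j\to i}-\pi^*_{j\to i}|^2$ are at most $C_K\mathcal E_t/n$. This settles the case without feedback.

As functions of $(\pi_i,\pi_{j\to i})$, the quantities $\sigma_a$ and $\bar s$ have Lipschitz constants $C_K/\sqrt{np}$ and $C_K\sqrt{p/n}$. Put
$$d=|\pi_i-\pi_i^*|+|\pi_{j\to i}-\pi^*_{j\to i}|.$$
Condition on the past and on the other edges of $j$. By (12), the difference between the two feedback increments has mean at most $C_Kd/n$ in norm and second moment at most $C_Kd^2/n$. Expand the square and sum over $i$.

(c) Let $l\le t$. By (a), throughout the $m$ steps the embedding of $l$ has mean squared distance at most $C_Km/n$ from $\pi_l$. Omitting an edge from a likelihood is equivalent to giving it the factor $\ell(\cdot\mid p)$.

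The log masses of $\pi_{j\to i}$ and of $\pi_j'$ therefore differ from those of $\hat\pi_j$, before normalization, by sums of the form (13). At most $m+1$ terms have merely $d_l\le C$, and all the others have $\mathbb Ed_l^2\le C_Km/n$. The feedback term from a later vertex $j'$ is predictable if we reveal $A_{j'j}$ last among the edges arriving with $j'$. Both claims follow from (13). ∎

### B.3 Theorem 2 proof details

Let $\tilde\pi$ follow (2), starting from $\pi^0$ and rounding each new measure as it is created. Let $G_t$ consist of $M_0$, the bits written by the competing procedure up to time $t$, and $\tilde\pi_{[t]}$. Put
$$D_t=\mathsf D(X_{[t]}\mid G_t\|\tilde\pi_{[t]}),\qquad\text{so that }D_{n_0}=n\epsilon_0.$$

Apply Lemma 3 with $\xi=X_{t+1}$, $U=X_{[t]}$, $G=G_t$, $V$ trivial, $\alpha=F$, and $\beta=\hat\beta=\tilde\pi_{[t]}$. Let $O$ consist of the $b$ new bits and $\tilde\pi_{t+1}$. By (7) and (8), the left side of the lemma equals $D_{t+1}-D_t$. On the right,
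$$\mathsf D(\xi\mid G,U\|F)=0,\qquad\mathsf D(U\mid G,y,\xi\|\hat\beta)\le D_t+C,\qquad I(y;O\mid G)\le C_K\rho h\log(3/\rho).$$
With $k=\lceil\rho^{1/3}n\rceil$ we obtain
$$D_{t+1}\le(1+C/n)D_t+C\eta+C_K\rho^{1/4}.$$
Iterating gives the required bound on $D_n$. Lemma 4(b) and (1) give $\sum_i\mathbb E\|\pi_i-\tilde\pi_i\|^2\le C_K\rho^2n$. ∎

## C Proof of Theorem 3

Put $\delta=\rho^{1/7}$. Divide the arrivals into at most $1+1/\delta$ consecutive batches, each of size at most $\lceil\delta n\rceil\le2\delta n$. We use an auxiliary run of the feedback extension, in which all measures are rounded initially and at the end of each batch.

Fix a batch $J=\{t+1,\dots,t+m\}$. In Sections C.1 and C.2 we use the following notation.

- $x=X_{[t]}$ and $u=X_J$ are the old and new positions.
- $Y$ is the collection of edges arriving in the batch. Its part at an old vertex $i$ is $Y^i$, and the rest is $Y^{-i}$.
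- $\pi$ is the auxiliary embedding at the start of the batch. It becomes $\pi'$ at the end, and $\tilde\pi=[\pi']$. The measures $\hat\pi_j$ are as in Lemma 4(c).
- $M$ consists of $M_0$ together with the competitor's memory and the rounded embedding at every batch boundary so far.
- $Z$ consists of $\tilde\pi$ and the competitor's memory at the end of the batch.

Then $Z$ is a function of $(M,Y)$. Recording measures by their cell masses, we have $H(Z)\le C_K\rho nh\log(3/\rho)$. We will compare
$$D=\mathsf D(x\mid M\|\pi)\qquad\text{with}\qquad D'=\mathsf D(u\mid M,Z\|\tilde\pi_J)+\mathsf D(x\mid M,Z,u\|\tilde\pi_{[t]}).$$
By the chain rule, $D'$ is the value of $D$ for the next batch. We may assume $D<\infty$.

### C.1 The new vertices

**Lemma 5.** *The quantity $\Delta=\mathsf D(u\mid M,Y\|\hat\pi)$ satisfies $\Delta\le C\delta(D+\eta n+\delta n)$. Moreover,*
$$\mathsf D(u\mid M,Z\|\tilde\pi_J)\le\Delta+C_K\delta^{3/2}n .$$

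*Proof.* Given $M$, define a reference law $Q$ under which $u\sim F^{\otimes m}$ and the edges are conditionally independent. Their means are $\bar P(u_j,\pi_i)$ between new and old vertices, and $p$ within $J$. The $Q$-posterior of $u$ is the product of the $\hat\pi_j$. The true law of $u$ given $M$ is also $F^{\otimes m}$, so the chain rule gives
$$\Delta\le\mathsf D(Y\mid M,u\|Q_{Y\mid M,u}).$$

Expand the right side edge by edge, taking $Y^1,\dots,Y^t$ in order and the edges within $J$ last. The edges within $J$ contribute at most $Cm^2/n$.

In the term for $A_{ji}$ with $i\le t$, condition additionally on $x_{<i}$. This can only increase the term, and it makes $Y^1,\dots,Y^{i-1}$ irrelevant. By (9), Pinsker's inequality, (7) and (10), the term is at most
$$\frac Cn\big(\eta+\mathsf D(x_i\mid M,x_{<i},u,Y^i\|\pi_i)\big)\le\frac Cn\big(\eta+\mathsf D(x_i\mid M,x_{<i}\|\pi_i)+C\delta\big).$$
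Summing over $i$ and $j$ and using (8) proves the first claim.

For the second claim,
$$\mathsf D(u\mid M,Z\|\tilde\pi_J)\le\mathsf D(u\mid M,Y\|\tilde\pi_J)=\Delta+\sum_{j\in J}\mathbb E\log\frac{d\hat\pi_j}{d\tilde\pi_j}(u_j).$$
Each summand is at most $C_K\sqrt\delta+K\rho$, by Lemma 4(c) and (1). ∎

### C.2 The old vertices

Give the old vertices independent uniform marks in $[0,1]$, and write $l\prec i$ if $l$ has the smaller mark. Let $\mathbb E_\prec$ denote the average over the marks.

**Lemma 6.** *We have*
$$\mathbb E_\prec\sum_{i\le t}\mathsf D(x_i\mid M,u,Y^{-i},x_{\prec i}\|\pi_i)\le(1+C\delta)D.$$

*Proof.* Given $u$, each $Y^l$ is produced from $x_l$ by a channel $\mathsf W$. By (9),
$$\chi^2(\mathsf W_w\|\mathsf W_{w'})\le(1+C/n)^m-1\le C\delta\qquad\text{for all }w,w'.$$
For input laws $\alpha$ and $\beta$, write
$$\alpha\mathsf W-\beta\mathsf W=\int(\mathsf W_w-\beta\mathsf W)\,(\alpha-\beta)(dw).$$
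Minkowski's inequality, convexity of $\chi^2$, and Pinsker's inequality give
$$\mathrm{KL}(\alpha\mathsf W\|\beta\mathsf W)\le\chi^2(\alpha\mathsf W\|\beta\mathsf W)\le C\delta\|\alpha-\beta\|^2\le\theta\,\mathrm{KL}(\alpha\|\beta),$$
where $\theta=C\delta$. We have $\theta\le1/2$ because $\rho\le c$.

Let $l\ne i$. Let $V$ consist of $(M,u)$, any coordinates of $x$, and any edges of $Y^{-l}$. The preceding bound gives $I(x_i;Y^l\mid V)\le\theta I(x_i;x_l\mid V)$. By (7),
$$\mathsf D(x_i\mid V,Y^l\|\pi_i)\le(1-\theta)\,\mathsf D(x_i\mid V\|\pi_i)+\theta\,\mathsf D(x_i\mid V,x_l\|\pi_i).$$
For an upper bound, we may therefore replace each $Y^l$ in turn by revealing $x_l$ with probability $\theta$. After this, $u$ and the edges within $J$ can be dropped, since they are independent of $(x,M)$.

Let $T_v$ contain each old vertex independently with probability $v$, and define
$$\phi(v)=\sum_i\mathbb E_{T_v}\mathsf D(x_i\mid M,x_{T_v\setminus\{i\}}\|\pi_i)\ge0.$$
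The chain rule (8), in the order $\prec$, says that $\int_0^1\phi=D$. The quantity in the lemma is at most
$$\int_0^1\phi\big(v+(1-v)\theta\big)\,dv\le\frac D{1-\theta}.\qquad∎$$

**Lemma 7.** *We have*
$$\mathsf D(x\mid M,Z,u\|\tilde\pi_{[t]})\le(1+C\delta)D+C\delta\eta n+C_K\delta^{3/2}n.$$

*Proof.* Let $\Xi$ be as in Lemma 1, and choose
$$r=\lceil\delta^{9/2}h\rceil,\qquad k=\lceil\delta^{3/2}n\rceil.$$
Since $n\ge h\ge\delta^{-7}$, these choices give
$$\frac{H(Z)}r\le C_K\delta^{3/2}n,\qquad\log(3/\rho)\le Cr,\qquad\frac{nr}{kh}\le2\delta^3.\tag{14}$$

Put $\omega_i=\mathbb E\log(d\tilde\pi_i/d\pi_i)(x_i)$. This is finite, because both measures are rounded and have the same null cells. By Lemma 1, (7) and (8), for every order $\prec$,
$$\begin{aligned}\mathsf D(x\mid M,Z,u\|\tilde\pi_{[t]})&=\mathsf D(x\mid M,Z,u\|\pi)-\sum_i\omega_i\\&\le\frac{H(Z)}r+\sum_i\big[\mathsf D(x_i\mid M,u,\Xi,x_{\prec i}\|\pi_i)-\omega_i\big]\\&\le\frac{H(Z)}r+\sum_i\mathsf D(x_i\mid M,Y^{-i},x_{\prec i},u,\Xi,\tilde\pi_i\|\tilde\pi_i).\end{aligned}$$

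Apply Lemma 3 to the $i$-th summand, with
$$\xi=x_i,\quad U=u,\quad y=Y^i,\quad G=(M,Y^{-i}),\quad V=x_{\prec i},\quad O=(\Xi,\tilde\pi_i),$$
and with $\alpha=\pi_i$, $\beta_j=\pi_{j\to i}$ and $\hat\beta_j=\hat\pi_j$. The measure $\pi_{j\to i}$ uses neither $A_{ji}$ nor any later edge, so it is a function of $(G,y_{<j})$. By (3), $\alpha'=\pi_i'$.

There are three error terms to bound.

1. Lemma 1 and (10) give $I(y;O\mid G)\le Cr+K\log(3/\rho)$. By (14), the square root in Lemma 3 is at most $C_K\delta^{3/2}$.

2. Lemma 4(c) gives $\sum_j\mathbb E\|\beta_j-\hat\beta_j\|^2\le C_K\delta m$.

3. By (7), $\mathsf D(u\mid M,Y,x_i\|\hat\pi)=\Delta+I(u;x_i\mid M,Y)$. By (7), (8) and (10),
$$\sum_iI(u;x_i\mid M,Y)\le\mathsf D(x\mid M,Y,u\|\pi)=D+I(x;Y\mid M,u)\le D+Cm.$$

Now sum over $i$, average over $\prec$, and apply Lemma 6. The resulting bound is
$$(1+C\delta)D+C(m\eta+k+\Delta)+\frac Cn(D+m)+C_K\delta^{3/2}n .$$
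Lemma 5 and $1/n\le\delta$ finish the proof. ∎

### C.3 Theorem 3 proof details

Lemmas 5 and 7 give
$$D'\le(1+C\delta)D+C\delta\eta n+C_K\delta^{3/2}n.$$
Initially $D\le n(\epsilon_0+K\rho)$, by (1). After at most $1+1/\delta$ batches,
$$D\le Cn(\epsilon_0+\eta)+C_Kn\sqrt\delta .$$
The variables conditioned on at the end determine both the competitor's output and the final auxiliary embedding $\tilde\pi$. By (7), this proves the second requirement of Definition 3, since $\sqrt\delta=\rho^{1/14}$.

For the first requirement, compare the auxiliary run with the unrounded run. By Lemma 4(b), each batch multiplies $\sqrt{\mathcal E}$ by at most $e^{C_K\delta}$. By (1), each rounding adds at most $C_K\rho\sqrt n$. Hence $\mathcal E_n\le C_Kn(\rho/\delta)^2$, which is small enough. ∎

## D Proofs of the Corollaries

### D.1 Proof of Corollary 1

Suppose that $\pi$ is $\epsilon$-sufficient for $M$. By (8), Pinsker's inequality and Cauchy–Schwarz, all estimates $\hat z_i(M)$ satisfy
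$$\Big|\frac1n\sum_i\mathbb E\Big[\Lambda(X_i,\hat z_i)-\int\Lambda(w,\hat z_i)\,\pi_i(dw)\Big]\Big|\le2\sqrt\epsilon.\tag{15}$$
The lower bounds follow from Theorems 2 and 3.

For the upper bounds, put $\nu=\lceil\sqrt{np}\log n\rceil$. Initially and after each arrival, round each cell-mass vector as follows. Draw one uniform $v\in[0,1)$, and replace each cumulative mass $z$ by $\lfloor\nu z+v\rfloor/\nu$.

This rounding is unbiased, preserves probability vectors, and has variance at most $C_K/\nu^2$. If the vector has moved by $d$ from a grid point, the variance is at most $C_K|d|/\nu$. By Lemma 4(a,b), the distance from the exact run satisfies
$$\mathcal E_{t+1}\le(1+C_K/n)\mathcal E_t+C_K\sqrt{np}/\nu.$$
Therefore $\mathcal E_n\le C_Kn/\log n$.

This procedure stores $O(\log\nu)$ bits per vertex, which is $o(h)$ because $h\ge c\max(np,\log n)$. Let it choose each $\hat z_i$ to minimize, up to $1/n$, the expected loss under its own embedding. Applying (15) to its output proves the upper bound. ∎

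### D.2 Proof of Corollary 2

By Corollary 1 it suffices to compute $\lim R_n^*$. Define $v_i$ by $\tanh v_i=X_i\int w\,\pi_i(dw)$, so that $v_i=\infty$ for labelled vertices. Put
$$\zeta_{ji}=X_iX_j(A_{ji}-p)\sqrt{\frac{\lambda}{np(1-p)}}.$$
Given $X$, these variables are independent and uniformly $o(1)$. They have mean $\lambda/n$ and second moment $(\lambda+o(1))/n$. The updates (2) and (3) become
$$v_j=\sum_{i<j}\operatorname{artanh}(\zeta_{ji}\tanh v_i),\qquad v_i^{\rm new}=v_i+\operatorname{artanh}(\zeta_{ji}\tanh v_{j\to i}),$$
where $v_{j\to i}$ is the sum defining $v_j$ with its $i$-th term omitted.

At time $sn$, let $q_l(s)=n^{-1}\sum_{i\le sn}\tanh^lv_i$ for $l=1,2$, and put
$$e(s)=|q_1(s)-q(s)|+|q_2(s)-q(s)|.$$
We use test functions that are bounded together with all their derivatives. Condition on $X$ and the past. By Lindeberg replacement, the expectation of a test function of $v_j$, or of $v_{j\to i}$, is within $o(1)$ of its expectation under $\mathcal N(\lambda q_1,\lambda q_2)$, uniformly. The Gaussian expectation is Lipschitz in the mean and the variance. We may therefore substitute $\mathcal N(\lambda q(s),\lambda q(s))$ at a cost of $O(e(s))$.

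We also have the standard identity $\mathbb E\tanh^2\mathcal N(g,g)=\psi(g)$. Hence the first two conditional moments of a feedback increment both equal
$$n^{-1}\big[\lambda\psi(\lambda q(s))+O(e(s))+o(1)\big],$$
and its third absolute moment is $o(1/n)$.

Fix a test function $f$ and a time $t$. Define
$$\Gamma_s=g(s,t)-\lambda q(s),\qquad f_s(v)=\mathbb Ef\big(v+\mathcal N(\Gamma_s,\Gamma_s)\big),\qquad\Psi(s)=\frac1n\sum_{n_0<i\le sn}f_s(v_i).$$
Then $\partial_sf_s=-\lambda\psi(\lambda q(s))(f_s'+f_s''/2)$. In a Taylor expansion of one step of $\Psi$, this derivative cancels the leading feedback terms. The conditional mean of the step is therefore
$$n^{-1}\big[\mathbb Ef\big(\mathcal N(g(s,t),g(s,t))\big)+O(e(s))+o(1)\big].$$
The step itself equals
$$n^{-1}\Big[\tanh v_j\sum_{n_0<i<j}f_s'(v_i)\zeta_{ji}+O\Big(1+\sum_{i<j}\zeta_{ji}^2\Big)\Big],$$
so its second moment is $O(n^{-2})$. Summing the steps gives, uniformly in $t$,
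$$\mathbb E\Big|\Psi(t)-\int_\tau^t\mathbb Ef\big(\mathcal N(g(s,t),g(s,t))\big)\,ds\Big|\le C_f\int_\tau^t\mathbb Ee(s)\,ds+o(1).\tag{16}$$

Taking $f=\tanh$ and $f=\tanh^2$, Gronwall's inequality shows that $\mathbb Ee\to0$ uniformly. Then (16) identifies the limiting empirical distribution of the $v_i$. For misclassification loss,
$$R_n^*=\frac1{2n}\sum_i\mathbb E(1-|\tanh v_i|).$$
The quantity $\frac12\mathbb E(1-|\tanh\mathcal N(g,g)|)$ is the Bayes error of a binary Gaussian channel, which is $\Phi(-\sqrt g)$. This gives the stated formula. The frozen case is the same argument with no feedback increments and $\Gamma_s=0$. ∎

### D.3 Proof of Corollary 3

Equal expected degrees mean that $P(w,F)$ does not depend on $w$. Hence (2) and (3) give $\pi_i=F$ at all times. Theorem 3 supplies an embedding $\tilde\pi$ with $\sum_i\mathbb E\|\tilde\pi_i-F\|=o(n)$ and $\mathsf D(X\mid M,\tilde\pi\|\tilde\pi)=o(n)$. Using $\log z\le z-1$,
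$$I(X;M)\le\mathsf D(X\mid M,\tilde\pi\|\tilde\pi)+\sum_i\mathbb E\log\frac{\tilde\pi_i(X_i)}{F(X_i)}\le o(n)+\frac{\sum_i\mathbb E\|\tilde\pi_i-F\|}{\min_aF(a)}=o(n).\qquad∎$$
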